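# Sharp Oscillation Bounds for the Forward-backward Penalty Scheme with Linear Penalty Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Noun and Peypouquet proved that the forward-backward penalty scheme converges weakly without inf-compactness, and suggested linearly growing penalization parameters. We determine how irregular this convergence can be. Keep their hypotheses, take $\beta_n=n$, normalize the scale of the problem and fix $\varepsilon\in(0,1/2]$. In $\mathbb R^d$, with $d\ge3$ fixed, the worst-case number of jumps of size $\varepsilon$ among the first $n$ iterates has exact order $\log\log n/\log\log\log n$. If the dimension is unrestricted and the iterates are observed through a linear functional of norm one, it is $\exp(\Theta((\log\log n)^{1/3}))$. Moreover, a single problem in $\ell^2$ can produce oscillations whose amplitudes decay arbitrarily slowly. All the examples use a quadratic penalty for a linear constraint.

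**Keywords** constrained convex optimization · exterior penalization · weak convergence · fluctuation bounds

**Mathematics Subject Classification** 46N10 · 65K10 · 90C25

## 1 Introduction

The forward-backward penalty scheme of Attouch, Czarnecki and Peypouquet [1] minimizes a convex function over the minimizers of a smooth convex penalty. Noun and Peypouquet [2] proved its weak convergence without inf-compactness when the increments of the penalization parameters $\beta_n$ are bounded above. Their model choice is $\beta_n\sim n$. They also point out that their estimates fall short of giving $\sum\|x^{n+1}-x^n\|<\infty$. A more modest improvement would be an a priori bound on how often the iterates can move by a given amount $\varepsilon$. We show that no such bound exists for $\beta_n=n$, and we find the growth of the worst case, both in fixed dimension $d\ge3$ and without compactness.

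The scheme discretizes a system introduced in [3]. The theorem of [2] was extended to further splittings in [4], and rates for the function values under power-like parameters were obtained in [5]. These works do not count oscillations. The closest results we know concern methods without penalization. Proximal sequences [6], and forward-backward sequences with steps below the inverse Lipschitz constant [7], are self-contracted. In $\mathbb R^d$ their length is therefore at most a dimensional constant times the initial distance to the solution set, so they make $O(1/\varepsilon)$ jumps of size $\varepsilon$. For Fejér monotone sequences in compact sets, rates of metastability are given in [8]. Jump bounds are a stronger form of quantitative convergence, familiar from ergodic theory (see [9]).

Two classical ideas are used below. Our examples turn a vector through many small angles with little loss of norm, as in Baillon [10] and Hundal [11]. Our dimension-free upper bound exploits the fact that the discrete Hilbert transform is bounded while its triangular part has logarithmic size, as in Kwapień and Pełczyński [12].

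Section 2 fixes the notation. Section 3 contains the hypotheses, the three main results and their proofs. Section 4 records what remains open.

## 2 General Setting

### 2.1 The Problem and the Scheme

Let $\mathcal H$ be a real Hilbert space and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower-semicontinuous and convex. Let $\Psi:\mathcal H\to\mathbb R$ be convex and differentiable with $\min\Psi=0$. Write $C=\operatorname{Argmin}\Psi$ and assume that $\mathcal S=\operatorname{Argmin}_C\Phi$ is nonempty. Given positive sequences $(\lambda_n)$ and $(\beta_n)$, a *run* is a sequence satisfying

$$(FBP)\qquad x^{n+1}=(I+\lambda_n\partial\Phi)^{-1}\big(x^n-\lambda_n\beta_n\nabla\Psi(x^n)\big),\qquad n\ge1.$$

We denote by $\delta_C$, $\sigma_C$ and $N_C$ the indicator function, support function and normal cone of $C$, and by $\Psi^*$ the Fenchel conjugate of $\Psi$.

### 2.2 Counting Oscillations

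A sequence $(z_k)$ *has $N$ jumps of size $\varepsilon$* if there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ with $\|z_{t_j}-z_{s_j}\|\ge\varepsilon$ for every $j$. The parameters will enter through

$$\Lambda_n=\max_{m\le n}\frac{\beta_m}{m}\sum_{k=1}^m\frac1{\beta_k},\qquad h_n=\max\{h\in\mathbb N:\ h^h\le\Lambda_n\}.$$

If $\beta_n=n^b$ with $1/2<b<1$, then $\Lambda_n\le1/(1-b)$ and $(h_n)$ is bounded. If $\beta_n=n$, then $\Lambda_n\sim\log n$ and $h_n\sim\log\log n/\log\log\log n$.

## 3 The Oscillation Bounds and their Proofs

We fix the parameter sequences and constants $0<\gamma\le\Gamma<2/L_\Psi$. The first four hypotheses are those of [2], except that we impose $\mathbf H_3$ from the first iteration.

$\mathbf H_1$: $\partial\Phi+N_C$ is maximal monotone; equivalently, it equals $\partial(\Phi+\delta_C)$.

$\mathbf H_2$: $(\lambda_n)\in\ell^2\setminus\ell^1$.

$\mathbf H_3$: $\nabla\Psi$ is $L_\Psi$-Lipschitz, and $\gamma_n:=\lambda_n\beta_n\in[\gamma,\Gamma]$ for all $n$.

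$\mathbf H_4$: $\sum_n(\Psi^*-\sigma_C)(p/\beta_n)<\infty$ for every $p$ in the range of $N_C$.

$\mathbf H_5'$: $(\beta_n)$ is nondecreasing and $(\beta_n/n)$ is nonincreasing.

The last condition gives $\beta_{n+1}-\beta_n\le\beta_1$, so hypothesis $\mathbf H_5$ of [2] holds. By [2, Theorem 3.1], every run then converges weakly to a point of $\mathcal S$. In our examples $C$ is a closed subspace and $\Psi=\frac{L_\Psi}4\operatorname{dist}(\cdot,C)^2$. In that case $(\Psi^*-\sigma_C)(p)=\|p\|^2/L_\Psi$ on $C^\perp$, so $\mathbf H_4$ follows from $\mathbf H_2$ and $\mathbf H_3$.

Counting jumps requires a unit of length. Put $\theta=1-\Gamma L_\Psi/2$. By $\mathbf H_1$, each $u\in\mathcal S$ admits $p\in N_C(u)$ with $-p\in\partial\Phi(u)$. We call a run *normalized* if the five hypotheses hold and some such pair satisfies

$$\|x^1-u\|^2+2\Gamma\sum_{n\ge1}\delta_n\le1,\qquad\text{where }\ \delta_n=\frac\theta2(\Psi^*-\sigma_C)\Big(\frac{2p}{\theta\beta_n}\Big)\ge0.$$

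Under the hypotheses, any run becomes normalized upon replacing $x^n,\Phi,\Psi$ by $x^n/R$, $R^{-2}\Phi(R\,\cdot)$, $R^{-2}\Psi(R\,\cdot)$ with $R$ large. In our examples $p=0$, and the condition reads $\|x^1-u\|\le1$.

Let $N_d(\varepsilon,n)$ be the largest number of jumps of size $\varepsilon$ of $(x^k)_{k\le n}$, over all normalized runs in $\mathbb R^d$. Let $N_{\rm w}(\varepsilon,n)$ be the corresponding number for $(\langle x^k,v\rangle)_{k\le n}$, over all Hilbert spaces, normalized runs and unit vectors $v$. Below, $c_1$ and $c_2$ denote positive constants depending only on $\varepsilon,\gamma,\Gamma,L_\Psi$ and, in the first theorem, on $d$.

**Theorem 3.1** *Let the parameters satisfy $\mathbf H_2$, $\mathbf H_3$ and $\mathbf H_5'$. For $d\ge3$, $\varepsilon\in(0,1/2]$ and all $n$,*
$$\lfloor c_1h_n\rfloor\le N_d(\varepsilon,n)\le c_2h_n.$$
*The lower bound is attained by one coordinate of a run with $\Phi$ finite and polyhedral. In particular, $N_d(\varepsilon,\cdot)$ is bounded if and only if $(\Lambda_n)$ is bounded, and it has exact order $\log\log n/\log\log\log n$ when $\beta_n=n$.*

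**Theorem 3.2** *Let $\beta_n=n$, $\gamma\le n\lambda_n\le\Gamma$ and $\varepsilon\in(0,1/2]$. For all sufficiently large $n$,*
$$\exp\big(c_1(\log\log n)^{1/3}\big)\le N_{\rm w}(\varepsilon,n)\le\exp\big(c_2(\log\log n)^{1/3}\big).$$

Thus the dimension-free worst case exceeds every power of the worst case in a fixed dimension. In both theorems the extremal problem depends on $n$. The third result concerns one fixed problem.

**Theorem 3.3** *Let the parameters satisfy $\mathbf H_2$, $\mathbf H_3$, $\mathbf H_5'$ and $\Lambda_n\to\infty$. Let $(\varepsilon_k)_{k\ge0}$ be any positive sequence tending to zero. There are a problem in $\ell^2$ satisfying all five hypotheses with $\mathcal S=\{0\}$, a run converging strongly to $0$, a vector $v$, and indices $\nu_0<\nu_1<\cdots$ such that*
$$(-1)^k\langle x^{\nu_k},v\rangle\ge\varepsilon_k\qquad\text{for all }k.$$

With $\varepsilon_k=1/\log(k+2)$, the sequence $(\langle x^n,v\rangle)$ has infinite $r$-variation for every finite $r\ge1$.

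### 3.1 Tools for the Upper Bounds

We begin by refining the Fejér-type estimates of [1,2], so that the iterates themselves can serve as comparison points. Write $\tau(s,t)=\sum_{s<k\le t}1/\beta_k$, and set

$$M=1+\frac{4\Gamma}{\gamma\theta^2},\qquad\alpha=\frac{\varepsilon^2}{2M+\varepsilon^2}.$$

**Proposition 3.1** *For a normalized run, put $y_k=x^{k+1}-u$ for $k\ge0$. Then $\|y_k\|\le1$. Moreover, there are $\mu_k\ge0$ with $\sum_{k\ge1}\mu_k\le M$ such that the quantities*
$$\mu(s,t)=\sum_{s<k\le t}\mu_k,\qquad D_c=\beta_c\min_{1\le k\le c}\mu_k\quad(c\ge1)$$
*have the following properties:*

*i) If $s\le t\le c$, then both $\|y_t-y_c\|^2-\|y_s-y_c\|^2$ and $\langle y_s-y_t,y_c\rangle$ are at most $\mu(s,t)+D_c\tau(s,t)$.*

*ii) If $s<t$, then some $c\in(s,t]$ satisfies $D_c\tau(s,t)\le\mu(s,t)$.*

*iii) If $s<t$, $\|y_t-y_s\|\ge\varepsilon$ and $\mu(s,t)\le\varepsilon^2/2$, then $t-s\ge\alpha t$.*

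*Proof.* Set $f=\Phi-\Phi(u)$, $E_k=\Psi+f/\beta_k$, $e_k=E_k(x^{k+1})$ and $d_k=\|x^{k+1}-x^k\|$. Since $-f(x)\le\langle p,x-u\rangle$, Fenchel's inequality gives
$$-f(x)/\beta_k\le\tfrac\theta2\Psi(x)+\delta_k\qquad(x\in\mathcal H).\tag{1}$$
For $z\in\operatorname{dom}\Phi$, the subdifferential inequality at $x^{k+1}$ reads
$$\|x^{k+1}-z\|^2-\|x^k-z\|^2+d_k^2\le2\gamma_k\Big[\frac{f(z)-f(x^{k+1})}{\beta_k}+\langle\nabla\Psi(x^k),z-x^{k+1}\rangle\Big].$$
By convexity and the Descent Lemma, the inner product is at most $\Psi(z)-\Psi(x^{k+1})+L_\Psi d_k^2/2$. Hence
$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le2\gamma_k[E_k(z)-e_k]+d_k^2.\tag{2}$$
For $z=u$, the inner product is also at most $L_\Psi d_k^2/4$, by cocoercivity of $\nabla\Psi$. Combining the two bounds with weights $\theta$ and $1-\theta$, we obtain
$$\theta^2d_k^2+2\gamma b_k\le\rho_k:=\|y_{k-1}\|^2-\|y_k\|^2+2\Gamma\delta_k.\tag{3}$$
Here $b_k=\theta\Psi(x^{k+1})+f(x^{k+1})/\beta_k+\delta_k$, which is at least $\frac\theta2\Psi(x^{k+1})$ by (1). It follows that $\|y_k\|\le1$, $\sum\rho_k\le1$ and $0\le e_k+\delta_k\le2b_k/\theta$. Define
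$$\mu_k=\frac{4\Gamma}{\gamma\theta^2}\rho_k+2\Gamma\delta_k,$$
so that $\sum\mu_k\le M$.

For $k\ge2$, taking $z=x^k$ in (2) gives $e_k\le e_{k-1}-(\beta_{k-1}^{-1}-\beta_k^{-1})f(x^k)$. Fix $m\le c$, and let $Z$ be the largest negative part of $f(x^{k+1})$ for $m\le k\le c$. For these $k$, telescoping yields
$$G_k:=\Psi(x^{k+1})+[f(x^{k+1})]_+/\beta_k\le e_m+Z/\beta_m.$$
By (1), $Z/\beta_m\le\frac12\max_{m\le k\le c}G_k+\delta_m$. Therefore $G_c\le2(e_m+\delta_m)$, and (3) gives $2\Gamma G_c\le\mu_m$. As $m\le c$ is arbitrary, (2) with $z=x^{c+1}$ shows that, for all $k,c\ge1$,
$$\|y_k-y_c\|^2-\|y_{k-1}-y_c\|^2\le\mu_k+D_c\max\{\beta_k^{-1},\beta_c^{-1}\}.\tag{4}$$

Summing (4) gives the first bound in i). The second follows by adding $\|y_s\|^2-\|y_t\|^2\le\mu(s,t)$ and halving. For ii), choose $c$ minimizing $\beta_c\mu_c$ on $(s,t]$. Part iii) is trivial if $s=0$. Otherwise, summing (4) with $c=s$ gives $\varepsilon^2\le\varepsilon^2/2+(t-s)M/s$, which is the assertion. □

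The next lemma takes the place of compactness. It uses Hilbert's inequality: any finite matrix with entries $1/(b'-b)$ for $b\ne b'$ and zero diagonal has Euclidean operator norm at most $\pi$ (see [13]).

**Lemma 3.1** *Let $Q\ge4$ and $e\ge0$. Let $w_i(b)$, for $0\le i\le A$ and $1\le b\le Q$, lie in the unit ball of $\mathcal H$ and satisfy*
$$\langle w_{i+1}(b)-w_i(b),w_i(b')\rangle\ge-e\qquad\text{whenever }i<A\text{ and }b<b'.$$
*Let $\|v\|=1$. Suppose that, for $K$ values of $i$, one has $\langle w_{i+1}(b)-w_i(b),v\rangle\ge\varepsilon/2$ for all $b$. Then*
$$K\varepsilon^2/32\le1+2A\big(e+\pi^2/\log^2Q\big).$$

*Proof.* Equip $\mathcal H^Q$ with the inner product $(w,w')=Q^{-1}\sum_b\langle w(b),w'(b)\rangle$. Put $\kappa=\sum_{j=1}^Q1/j\ge\max\{2,\log Q\}$. Let $U$ be the matrix with entries $1/(\kappa(b'-b))$ for $b<b'$, and zero otherwise. Its row and column sums are at most $1$, so $\|U\|\le1$. Hilbert's inequality, applied coordinatewise, gives $\|U-U^*\|\le\pi/\kappa$.

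Set $Y_i=U^*w_i$ and $V_i=Y_{i+1}-Y_i$. The matrix $U^2$ is nonnegative and strictly upper triangular, with row sums at most $1$. Hence
$$(V_i,Uw_i)=(w_{i+1}-w_i,U^2w_i)\ge-e.$$
It follows that $(V_i,Y_i)\ge-e-\pi\|V_i\|/\kappa$, and so
$$\|Y_{i+1}\|^2-\|Y_i\|^2=\|V_i\|^2+2(V_i,Y_i)\ge\tfrac12\|V_i\|^2-2e-2\pi^2/\kappa^2.$$
The average row sum of $U$ is $1-1/\kappa\ge1/2$. Testing $V_i$ against $(v,\dots,v)$ therefore gives $\|V_i\|\ge\varepsilon/4$ for the $K$ distinguished indices. Sum over $i$ and use $\|Y_A\|\le1$. □

### 3.2 Tools for the Lower Bounds

We shall steer the iterates with terms of $\Phi$ that become effective one after another as the penalty grows. An effective term cannot be switched off. Each later movement must therefore either stay where that term vanishes, or be so much faster that the term hardly affects it. The following definition records this alternative, with lower levels standing for faster movements.

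A *route* with $P$ moves and height $H$ in a Euclidean space $\mathcal U$ consists of unit vectors $X_0,\dots,X_P,g_1,\dots,g_P$ and levels $\ell_1,\dots,\ell_P\in\{0,\dots,H\}$. We require that $\|X_i-X_{i-1}\|\ge1$ and that every $g_i$ be orthogonal to every $X_j$. Whenever $i<j$ and $\ell_i\le\ell_j$, we also require $g_i\perp g_j$ and
$$\langle X_i-X_{i-1},X\rangle\ge0,\qquad\langle X_i+X_{i-1},X-X_i\rangle\le0\qquad\text{for }X\in\{X_{j-1},X_j\}.\tag{5}$$
The *planar route* in $\mathbb R^2$ is given by $X_i=((-1)^i,0)$, $g_i=(0,1)$ and $\ell_i=P-i$. It has height $P-1$, and the last requirement is vacuous.

**Proposition 3.2** *Let the parameters satisfy $\mathbf H_2$, $\mathbf H_3$ and $\mathbf H_5'$. Given a route, set $a=\gamma L_\Psi/2$ and $\eta=a/(48000P^2)$. Let $n_1\ge1$ and suppose that*
$$\Lambda_n\ge n_1+\eta^{-3H-8}.\tag{6}$$
*On $\mathcal U\times\mathbb R$, take $\Psi(z,w)=L_\Psi w^2/4$. There is a finite polyhedral convex function $\Phi\ge0$, vanishing near $0$ and nonincreasing in $w$, whose run from $x^1=(X_0,0)$ satisfies*
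$$\|x^{k_i}-(X_i,0)\|<1/10\qquad(0\le i\le P)$$
*at some times $n_1=k_0<\dots<k_P\le n$. This run is normalized.*

*Proof. Step 1: a polygon.* Write $o_i=(X_i+X_{i-1})/2$ and $d_i=(X_i-X_{i-1})/2$. The half-circle
$$A_i(t)=o_i-(\cos t)d_i+(\sin t)\|d_i\|g_i,\qquad0\le t\le\pi,$$
joins $X_{i-1}$ to $X_i$ on the unit sphere. Suppose that $y=A_i(t')$ with $t'\ge t$, or that $y$ lies on some $A_j$ with $j>i$ and $\ell_j\ge\ell_i$. Then
$$\langle A_i'(t),y\rangle\ge0,\qquad\langle o_i,y\rangle\le\|o_i\|^2.\tag{7}$$
In the first case the two products equal $\|d_i\|^2\sin(t'-t)$ and $\|o_i\|^2$. In the second, $y$ is a point of $[X_{j-1},X_j]$ plus a multiple of $g_j$, and (5) applies.

Put $l=200P$, $J=lP$, $\phi=\pi/l$ and $\varrho=\cos^2\phi$. Then $\eta=a/(240J)$ and $\varrho^J\ge1-J\phi^2>19/20$. For $j=(i-1)l+r$ with $0\le r\le l$, let $q_j=\varrho^jA_i(r\phi)$. For $r\ge1$, give the side $[q_{j-1},q_j]$ the level $\ell_i$. With $t=r\phi$ we have
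$$\Delta_j:=q_{j-1}-q_j=\varrho^{j-1}\big[(\cos\phi-\varrho)A_i(t)+(1-\cos\phi)o_i-(\sin\phi)A_i'(t)\big].$$
The vector $A_i'(t)$ is orthogonal to the first two terms and has norm at least $1/2$. Also $\|\Delta_j\|\le\phi+\phi^2$. Thus
$$1/J\le\|\Delta_j\|\le1/2,\qquad\langle\Delta_j,q_j\rangle>0.\tag{8}$$
For $y$ as in (7) and $s\in[0,1]$, each of the three terms has nonpositive inner product with $sy-A_i(t)$. Consequently,
$$\langle\Delta_j,z-q_j\rangle\le0\quad\text{on each later side whose level is at least that of side }j.\tag{9}$$

*Step 2: the times and the function.* Choose $m\le n$ attaining the maximum in $\Lambda_n$, and put $B=\Gamma m/\beta_m$. By $\mathbf H_5'$, every $\lambda_k$ is at most $B$. Since $\gamma/\Gamma\ge\eta$, condition (6) gives
$$\sum_{n_1\le k<m}\lambda_k\ge\frac{\gamma m}{\beta_m}(\Lambda_n-n_1)\ge B\eta^{-3H-7}.$$
If side $j$ has level $\ell$, let $n_{j+1}$ be the least index such that
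$$T_j:=\sum_{n_j\le k<n_{j+1}}\lambda_k\ge B\eta^{-3\ell-6}.$$
Then $T_j\le2B\eta^{-3\ell-6}$. Hence $\sum_jT_j\le B\eta^{-3H-7}$ and $n_{J+1}\le m$. Using $\mathbf H_5'$ again,
$$\lambda_k\le B/n_j\le\eta^6T_j/n_j\qquad(k\ge n_j).\tag{10}$$
In particular $n_{j+1}\ge\eta^{-6}n_j$, so the numbers $\omega_j=\eta/\sqrt{n_j}$ satisfy $\omega_{j+1}\le\eta^3\omega_j$. Define
$$W_j(z,w)=\langle\Delta_j,z-q_j\rangle-\frac w{\omega_j},\qquad\Phi=\sum_{j=1}^J\frac{1-\eta}{T_j}[W_j]_+.$$
By (8), $\Phi$ vanishes near $0$. It is continuous, so $\mathbf H_1$ holds, and the run is normalized with $u=p=0$.

*Step 3: following the polygon.* Fix $j$. For $n_j\le k\le n_{j+1}$, put
$$\bar x^k=(z^k,\omega_{j+1}),\qquad z^k=q_{j-1}-\frac{1-\eta}{T_j}\Big(\sum_{n_j\le i<k}\lambda_i\Big)\Delta_j.$$
At these points, $W_j\ge\eta/J^2-\eta^3>0$. For $i>j$ we have $W_i\le1-\omega_{j+1}/\omega_i\le0$. For $i<j$, either $W_i\le0$ by (9), or side $i$ has a higher level than side $j$, in which case $T_i\ge T_j/\eta^2$. Hence $\partial\Phi(\bar x^{k+1})$ contains a vector
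$$\Big(\frac{1-\eta}{T_j}\Delta_j+\zeta_k,\,-\kappa_k\Big),\qquad\|\zeta_k\|\le\frac\eta{T_j},\qquad0\le\kappa_k\le\frac2{T_j\omega_j}.$$
This means that $(I+\lambda_k\partial\Phi)^{-1}$ sends $(z^k+\lambda_k\zeta_k,\ \omega_{j+1}-\lambda_k\kappa_k)$ to $\bar x^{k+1}$. If $x^k=(z,w)$, it sends $(z,(1-a_k)w)$ to $x^{k+1}$, where $a_k=\gamma_kL_\Psi/2\in[a,1)$. Convexity of the square gives
$$\big((1-a_k)w-\omega_{j+1}+\lambda_k\kappa_k\big)^2\le(w-\omega_{j+1})^2+s_k,\qquad s_k:=\frac{\lambda_k^2\kappa_k^2}a+\omega_{j+1}^2.$$
As the resolvent is nonexpansive,
$$\|x^{k+1}-\bar x^{k+1}\|\le\big(\|x^k-\bar x^k\|^2+s_k\big)^{1/2}+\lambda_k\|\zeta_k\|.$$
By induction, the error grows by at most $(\sum s_k)^{1/2}+\sum\lambda_k\|\zeta_k\|$ between times $n_j$ and $n_{j+1}$. This is at most $3\eta$, because (10) gives $\sum s_k\le4\eta^4/a+\eta^2\le4\eta^2$. Accounting for the two endpoints,
$$\|x^{n_{j+1}}-(q_j,0)\|\le\|x^{n_j}-(q_{j-1},0)\|+6\eta.$$
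Before time $n_1$, use the constant point $\bar x^k=(q_0,\omega_1)$, at which $\Phi$ vanishes. The same computation gives $\|x^{n_1}-(q_0,0)\|\le3\eta$. The total error is thus at most $12J\eta\le1/20$. Since $\|q_{il}-X_i\|<1/20$, we may take $k_i=n_{il+1}$. □

The planar route spends one level on each oscillation. In high dimension, levels can be reused.

**Lemma 3.2** *For each $k\ge1$ there are a route with $P=2^k(200k^2+2)$ and $H=400k^2+1$, and a unit vector $v$, such that $(\langle X_i,v\rangle)$ has $2^k$ jumps of size $7/10$.*

*Proof.* Put $m=200k$ and $\phi=\pi/(2m)$. Take orthonormal vectors $e_\sigma$ indexed by the binary words of length at most $k$. For a word $\sigma$ of length $k$, let $\sigma|t$ be its prefix of length $t$. For $1\le t\le k$ and $0\le r\le m$, define
$$z(\sigma,t,r)=2^{-1/2}(\cos\phi)^{m(k-t+1)-r}\big(\cos(r\phi)\,e_{\sigma|(t-1)}+\sin(r\phi)\,e_{\sigma|t}\big).$$
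Note that $z(\sigma,t,m)=z(\sigma,t+1,0)$ for $t<k$. Associate with $\sigma$ the following loop:

- move from $0$ to $z(\sigma,1,0)$, at level $0$;
- for $t=1,\dots,k$, and for $r=1,\dots,m$ in turn, move from $z(\sigma,t,r-1)$ to $z(\sigma,t,r)$, at level $(2t-1-\sigma_t)m+r$;
- return to $0$, at level $2mk+1$.

Concatenating the loops in lexicographic order gives points $z_0,\dots,z_P$ with nonnegative coordinates and $\|z_i\|^2\le1/2$. We claim that
$$\langle z_i-z_{i-1},z\rangle\ge0\qquad\text{if }i<j,\ \ell_i\le\ell_j\text{ and }z\in\{z_{j-1},z_j\}.\tag{11}$$
This is clear if move $i$ opens a loop. If it closes the loop of $\sigma$, it holds because $e_\sigma$ is never used again.

Now let move $i$ have indices $(\sigma,t,r)$. Only the coordinate of $z_i-z_{i-1}$ along $e_{\sigma|(t-1)}$ can be negative, so we may assume that this coordinate of $z$ is nonzero. Since $\ell_j\ge\ell_i$, move $j$ then has indices $(\sigma',t,r')$ with $\sigma'|(t-1)=\sigma|(t-1)$. The lexicographic order gives $\sigma'_t\ge\sigma_t$, and so $\ell_j\ge\ell_i$ forces $\sigma'_t=\sigma_t$ and $r'\ge r$. Hence $z=z(\sigma,t,s)$ for some $s\ge r-1$. The product in (11) is a positive multiple of
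$$\cos((s-r)\phi)-\cos\phi\,\cos((s-r+1)\phi)=\sin\phi\,\sin((s-r+1)\phi)\ge0,$$
which proves the claim.

Adjoin new orthonormal vectors $f_0,\dots,f_P,g_1,\dots,g_P$ and set $X_i=z_i+(1-\|z_i\|^2)^{1/2}f_i$. For $i\ne j$ we have $\langle X_i,X_j\rangle=\langle z_i,z_j\rangle\in[0,1/2]$. This gives $\|X_i-X_{i-1}\|\ge1$ and the second inequality in (5). The first is trivial for $X=X_i$ and follows from (11) otherwise.

Finally, take $v=e_\emptyset$. The first move of each loop increases $\langle X_i,v\rangle$ by
$$2^{-1/2}(\cos\phi)^{mk}\ge2^{-1/2}(1-\pi^2/1600)>7/10.\qquad\square$$

### 3.3 Proofs of the Theorems

Both upper bounds use the following notation. Suppose that $y_0,\dots,y_{n-1}$ has $N$ jumps $(s_j,t_j)$ of size $\varepsilon$, and put $t_0=0$. *Block $j$* is the interval $(t_{j-1},t_j]$. It has mass $m_j=\mu(t_{j-1},t_j)$ and duration $T_j=\tau(t_{j-1},t_j)$. By Proposition 3.1 ii), it contains a time $c(j)$ with $D_{c(j)}\le m_j/T_j$. Call the block *light* if $m_j\le\varepsilon^2/32$. For a light block, part iii) gives
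$$t_j-t_{j-1}\ge\alpha t_j,\qquad T_j\ge\frac{\alpha t_j}{\beta_{t_j}}\ge\frac\alpha{\Lambda_n}\tau(0,t_j).\tag{12}$$

*Proof of Theorem 3.1.* For the lower bound, let $c_0=\lceil220/\sqrt a\,\rceil$ and $P=\lfloor h_n/c_0\rfloor$. We may assume $P\ge1$. The planar route, viewed in $\mathbb R^{d-1}$, satisfies (6) with $n_1=1$, since
$$1+\eta^{-3P-5}\le\eta^{-9P}\le(c_0P)^{c_0P}\le\Lambda_n.$$
Proposition 3.2 gives a normalized run whose first coordinate has $P$ jumps of size $1$ by time $n$.

For the upper bound, partition the unit ball of $\mathbb R^d$ into $K=K(d,\varepsilon)$ cells of diameter at most $\varepsilon/4$. Color block $j$ by the cell containing $y_{c(j)}$. Consider a string of consecutive light blocks, and suppose that blocks $i$ and $j\ge i+2$ in it have the same color. One of $y_{s_{i+1}}$ and $y_{t_{i+1}}$ is at distance at least $\varepsilon/2$ from $y_{c(j)}$. Proposition 3.1 i), with $s=c(i)$ and $c=c(j)$, gives
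$$3\varepsilon^2/16\le m_i+m_{i+1}+(T_i+T_{i+1})m_j/T_j.$$
Therefore
$$T_j\le\frac{8m_j}{\varepsilon^2}(T_i+T_{i+1})\le\frac{T_i+T_{i+1}}4.\tag{13}$$
Any $2K+1$ consecutive light blocks contain such a pair, so their durations are not increasing. They thus include two adjacent blocks $i,i+1$ with $T_{i+1}\le T_i$. Call such an $i$ a *descent*.

Put $A=\lceil32M/\varepsilon^2\rceil$ and $k=A(h_n+1)$. Suppose there are $(2K+1)K(k+1)$ consecutive light blocks. Split them into groups of $2K+1$ and choose a descent in each group. The chosen indices differ by at least two, and $k+1$ of them, say $j_0<\dots<j_k$, share a color. By (13) and the arithmetic-geometric mean inequality,
$$\frac{T_{j_k}}{T_{j_0}}\le\prod_{r=1}^k\frac{16m_{j_r}}{\varepsilon^2}\le\Big(\frac{16M}{\varepsilon^2k}\Big)^k\le2^{-A}(h_n+1)^{-(h_n+1)}<\frac\alpha{\Lambda_n}.$$
This contradicts (12). At most $A$ blocks fail to be light, so
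$$N\le A+(A+1)(2K+1)K(k+1)\le c_2h_n.\qquad\square$$

*Proof of Theorem 3.2.* For the route of Lemma 3.2, we have $1+\eta^{-3H-8}\le\exp(c_0k^3)$ with $c_0$ depending only on $a$. Take the largest $k$ such that $c_0k^3\le\log\Lambda_n$. Proposition 3.2 gives $N_{\rm w}(1/2,n)\ge2^k$, which proves the lower bound.

For the upper bound, suppose that $(\langle y_k,v\rangle)_{k<n}$ has $N$ jumps of size $\varepsilon$, and form the blocks from these jumps. Write $\Lambda=\Lambda_n=\tau(0,n)$. We may assume that $N\ge\exp((\log\Lambda)^{1/3})$. Put $Q=\lfloor N^{1/6}\rfloor$, and let $H$ be the least integer with $\alpha Q^H>\Lambda$. As $n\to\infty$, we have $Q\to\infty$ and $H=O(\log^3Q)$, uniformly over the runs considered. We take $n$ large throughout.

*Step 1: levels.* Some $Q^3$ consecutive blocks have total mass at most $\bar m=M/Q^3$. They are all light, and their durations lie in $[\alpha,\Lambda]$ by (12). Call a time *admissible* if it lies in one of these blocks other than the first. If the first block is $(t_*,t^*]$ and $t$ is admissible, then (12) gives $t-t_*\ge\alpha t$. Hence
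$$D_t\le t\bar m/(t-t_*)\le\bar m/\alpha.$$

Say that an admissible time $t$ *has level $\ell$* if $D_t\le\bar m/(\alpha Q^\ell)$. Every admissible time has level $0$, and a time of level $\ell$ also has all lower levels. An *$\ell$-step* is a pair of admissible times $s\le t$ such that $s$ has level $\ell$ and $\tau(s,t)\le2\alpha Q^{\ell+2}$. If $(s,t)$ is an $\ell$-step and $c\ge t$ has level $\ell$, then Proposition 3.1 i) gives
$$\langle y_t-y_s,y_c\rangle\ge-\bar m-2\bar mQ^2\ge-3M/Q.\tag{14}$$

*Step 2: ladders.* Given admissible times $s\le t$, let $\ell\ge0$ be least such that $\tau(s,t)<\alpha Q^{\ell+1}$. Then $\ell<H$. For $0\le i\le\ell$, let $r_i$ be the first time at or after $s$ that has level $i$, and put $r_{\ell+1}=t$. By Proposition 3.1 ii), these times exist, $s=r_0\le\dots\le r_\ell\le t$, and $\tau(s,r_i)\le\alpha Q^i+1$. So each $(r_i,r_{i+1})$ is an $i$-step. We call this a *ladder of height $\ell$* from $s$ to $t$.

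*Step 3: marked steps.* Any $H+1$ consecutive blocks of admissible times include adjacent blocks with $T_{j+1}\le QT_j$, because $\alpha Q^H>\Lambda$. Choose $\ell<H$ with $\alpha Q^\ell\le T_j<\alpha Q^{\ell+1}$. Then $c(j)$ has level $\ell$. Some $t\in\{s_{j+1},t_{j+1}\}$ satisfies $|\langle y_t-y_{c(j)},v\rangle|\ge\varepsilon/2$, and $(c(j),t)$ is an $\ell$-step. This gives $\lfloor(Q^3-1)/(H+1)\rfloor$ successive steps. After changing the sign of $v$ if necessary, at least half of them increase $\langle y_\cdot,v\rangle$ by at least $\varepsilon/2$. We call these steps *marked*.

*Step 4: conclusion.* Let $K=\lceil64/\varepsilon^2\rceil$. Divide the marked steps into consecutive groups of $K$, discarding any remainder. Within each group, join successive marked steps by ladders. Each group becomes a chain of at most $K(H+1)$ steps. Its *type* is the list of the levels of its marked steps and the heights of its ladders.

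There are at most $H^{2K}$ types, and $H=O(\log^3Q)$. So for large $n$ there are $Q$ chains of the same type. Number them chronologically, and let $w_i(b)$ be the value of $y$ at the $i$-th time of chain $b$. Corresponding steps have the same level, so by (14) Lemma 3.1 applies with $e=3M/Q$. It gives
$$\frac{\varepsilon^2}{128}\le(H+1)\Big(\frac{3M}Q+\frac{\pi^2}{\log^2Q}\Big)\le\Big(2+\frac{\log(\Lambda/\alpha)}{\log Q}\Big)\frac{10}{\log^2Q}.$$
For large $Q$, this implies $\log^3Q\le2560\,\varepsilon^{-2}\log(\Lambda/\alpha)$. Since $N<(Q+1)^6$ and $\Lambda\sim\log n$, the upper bound follows. □

*Proof of Theorem 3.3.* Let $\bar\varepsilon=\max_k\varepsilon_k$. Choose even integers $0=K_0<K_1<\cdots$ such that $\varepsilon_k\le16^{-i}\bar\varepsilon$ for $k\ge K_i$. We construct inductively functions $\varphi_i$ on $\mathbb R^3$ and runs $(x_i^n)_n$ that stay in the unit ball and tend to $0$.

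At stage $i$, choose $n_1$ beyond all previously selected times, and so large that $\sum_{j<i}\|x_j^n\|\le16^{-i}/10$ for $n\ge n_1$. Since $\Lambda_n\to\infty$, Proposition 3.2 applies to the planar route with $P=K_{i+1}-K_i$. Let $\varphi_i$ be the resulting function plus $\frac{\chi_i}2\|\cdot\|^2$. Finitely many iterates depend continuously on $\chi_i$, so the strict inequalities of that proposition persist for small $\chi_i>0$.

The new run satisfies $\|x_i^{n+1}\|\le\|x_i^n\|/(1+\chi_i\lambda_n)$, so it tends to $0$. Its last coordinate stays nonnegative, because $\gamma_nL_\Psi/2<1$ and the polyhedral part of $\varphi_i$ is nonincreasing in $w$. We select the times $\nu_{K_i+r}=k_r$ for $0\le r<P$.

On $\mathcal H=\ell^2(\mathbb N;\mathbb R^3)$, with $x_i=(z_i,w_i)\in\mathbb R^2\times\mathbb R$, set
$$\Phi_0(x)=\sum_{i\ge0}16^{-i}\varphi_i(4^ix_i),\qquad\Psi(x)=\frac{L_\Psi}4\sum_{i\ge0}w_i^2.$$
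The scheme acts on each component separately. Thus $x^n=(4^{-i}x_i^n)_i$ is a run, and $x^n\to0$ by dominated convergence. Let $v=(2\bar\varepsilon\,4^{-i},0,0)_i$. For $K_i\le k<K_{i+1}$, separating component $i$ from the earlier and the later ones gives
$$(-1)^k\langle x^{\nu_k},v\rangle\ge2\bar\varepsilon\,16^{-i}\Big(\frac9{10}-\frac1{10}-\frac1{15}\Big)\ge\varepsilon_k.$$

It remains to secure $\mathbf H_1$. Let $F=C\cup\{x^n:n\ge2\}$, and let $\Phi$ be the supremum of all continuous affine functions that lie below $\Phi_0$ on $F$. Then $\Phi\ge\Phi_0$, with equality on $F$. Hence $(x^n)$ is also a run for $\Phi$, and $\mathcal S=\{0\}$.

Take $\xi\in\partial(\Phi+\delta_C)(\bar x)$, and let $\xi'$ be its projection onto the subspace $C$. The affine function
$$A(x)=\Phi(\bar x)+\langle\xi',x-\bar x\rangle$$
lies below $\Phi_0$ on $C$, so $A(0)\le0$. If $\xi'=0$, then $A\le0$ everywhere. If $\xi'\ne0$, then $A(0)<0$, since $\Phi_0$ is quadratic near $0$ along any single nonzero component of $\xi'$. In both cases, $A(x^n)\le0\le\Phi_0(x^n)$ for all but finitely many $n$.

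Let $g=(0,0,2^{-i})_i\in C^\perp$. We have $\langle g,x^n\rangle>0$ whenever $x^n\notin C$. So for $t$ large, $A-t\langle g,\cdot\rangle$ lies below $\Phi_0$ on $F$. It therefore minorizes $\Phi$, and it agrees with $\Phi$ at $\bar x$. Thus $\xi'-tg\in\partial\Phi(\bar x)$, and $\xi\in\partial\Phi(\bar x)+N_C(\bar x)$. This proves $\mathbf H_1$. □

## 4 Concluding Remarks

For the parameters $\beta_n=n$ suggested in [2], the convergence theorem cannot be strengthened to a uniform bound on oscillations, even in $\mathbb R^3$. In $\ell^2$, it cannot be strengthened to finite variation of any order. The worst case nevertheless grows very slowly, and Theorems 3.1 and 3.2 measure the part played by compactness.

Several questions remain open here. We have not treated $d=2$, nor optimized the dependence on $\varepsilon$ and $d$. Theorem 3.2 is sharp only up to the constants in the exponent, and its upper bound is proved only for $\beta_n=n$. Finally, our examples use the freedom, allowed in [2], to take $\Phi$ arbitrarily steep. A bound on the Lipschitz constant of $\Phi$ could lead to smaller counts.
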